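# Queueing and Coding Beyond Exponential Downloads: Competitive Data Retrieval with Pausing and Retries under Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A dispatcher with $L$ threads reads files stored with an $(n,k)$ erasure code. Chen et al. proved that a greedy scheme is delay-optimal for every arrival process when download times are exponential and $n\ge L+k-1$. They left open what can be achieved without these two assumptions.

We remove both, in a slotted model where a download may be paused, or restarted with a fresh independent duration, at no cost. The download times are i.i.d. with any known, non-constant distribution. We construct an on-line scheme whose mean delay, on every finite arrival sequence, is within a factor $O(\gamma^{-8}+\min\{1,n/L\}\log k)$ of that of the best scheme that knows all arrivals in advance. Here $\gamma>0$ depends only on the distribution and measures how far it is from a constant. The scheme uses no extra threads and no extra speed.

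For a fixed distribution, the factor is thus $O(1+\log k)$ uniformly in $n$ and $L$. It is constant when $k$ is bounded or $L\ge n\log k$. For new-better-than-used distributions, such as a constant plus a geometric variable, pausing alone suffices.

## I. INTRODUCTION

A file stored with an $(n,k)$ maximum-distance-separable code can be rebuilt from any $k$ of its $n$ chunks. A reader can shorten a download by requesting more than $k$ chunks and dropping the slow ones. With only $L$ threads, however, each extra chunk takes a thread away from another request.

Chen et al. [1] settled this tradeoff for exponential download times and $n\ge L+k-1$: giving every thread to the oldest request is optimal, whatever the arrivals. An abandoned exponential download has accumulated no progress, so redundancy is free. Measured download times are not exponential [2], and the trace experiments in [1] show that the greedy scheme is then no longer optimal. That paper closes by asking about other distributions and about $n<L+k-1$.

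We study the question behind both problems: *without these assumptions, is there still one on-line scheme that is nearly optimal for every arrival sequence?*

The obstacle is that a delay guarantee leaves almost no room for lost throughput. A scheme that wastes a little thread time builds a backlog, and the arrivals may then continue at exactly the rate that keeps this backlog in place. Competitive analysis usually avoids the problem by giving the on-line scheme faster servers. We show that the randomness of the downloads provides the necessary slack by itself.

Our model has slotted time, one code for all files, and i.i.d. download times with a known, non-constant distribution. Pausing and restarting are free. Our contributions are the following.

- We define a concave curve $\Psi$ from an optimization problem for a single request. We prove that no scheme can sustain an arrival rate above $\Psi(x)$ with much fewer than $x$ requests in the system. The curve includes a relative throughput loss of $1/(kx)$, which randomness forces on every scheme (Theorem 5.1).
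- We construct an on-line scheme whose mean delay on every finite arrival sequence is at most $O(\gamma^{-8}+\min\{1,n/L\}\log k)$ times optimal, for all $n$, $k$ and $L$ (Theorem 7.4). The distribution enters the bound only through the parameter $\gamma$ of Definition 3.2. It may be heavy-tailed or multimodal.

Section II reviews earlier work and Section III gives the model. Section IV treats a single request, and Section V proves the limit on arbitrary schemes. Section VI serves requests at a fixed rate, and Section VII chooses the rate on-line. Section VIII concludes.

## II. RELATED WORK

The closest results are those of Sun et al. [4], [5], which also hold for arbitrary arrivals and allow different file sizes. In [4], additive gaps of $O(\log L)$ mean download times are proved for exponential downloads with low redundancy and for new-better-than-used (NBU) downloads. Exact optimality is proved for new-worse-than-used downloads in a non-preemptive model with $k=1$ and $n\ge L$. The paper [5] treats task replication for the same two classes. These additive bounds are sharper than ours in heavy traffic. They do not cover general distributions, and at lower loads the gap can exceed the optimal delay by an unbounded factor.

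Liang and Kozat [2], [3] proposed choosing the redundancy from backlog thresholds, using approximate queueing formulas. Conditions under which redundancy helps are given in [6], [7], and the tradeoff between latency and machine time for one job is studied in [8]. Zubeldia [9] obtained asymptotically optimal schemes for shifted exponential slowdowns, Poisson arrivals and many servers. Xu et al. [10] gave a $(1+\epsilon)$-speed, $O(1/\epsilon)$-competitive scheme in a model that replaces random service by its mean. We know of no earlier multiplicative guarantee for general distributions and arbitrary arrivals without extra resources.

We borrow several ideas. Optimal timeouts are due to Luby, Sinclair and Zuckerman [11]. Our rate control is modeled on the speed-scaling rule of Bansal, Chan and Pruhs [12], with the number of requests in service in the role of power. Random offsets and frames come from packet routing [13]. The lower bound uses a change of measure, as in bandit lower bounds [14].

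## III. SYSTEM MODEL

### A. Problem Formulation

Time is slotted, and none of our constants depends on the slot length. An *attempt* to download a chunk needs $X\in\{1,2,\dots\}$ thread-slots, independently for all attempts. Its *age* is the number of thread-slots it has received.

In each slot the dispatcher serves at most $L$ distinct missing chunks, with one thread each. For each of them it either continues the current attempt or starts a new one. An attempt that is not served keeps its age. Completions are observed at the end of the slot, and a request leaves when it has $k$ of its $n$ chunks.

A scheme may use private randomness. In particular, it may *simulate* an attempt instead of performing it. It can therefore treat a partly served request as new, by simulating the attempts on chunks it already holds.

There are $N$ requests, which arrive at the beginnings of arbitrary slots $t\ge1$. Let $A(s,t]$ count the arrivals in slots $s+1,\dots,t$. For a scheme $\pi$, let $m(t)$ be the expected number of requests present in slot $t$. The mean delay is
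$$D_\pi=\frac1N\sum_t m(t).$$

**Definition 3.1.** *On-line scheme:* A scheme is on-line if it knows $n$, $k$, $L$ and the law of $X$, but neither $N$ nor future arrivals. An arbitrary scheme may know the whole arrival sequence. No scheme knows the duration of an unfinished attempt.

One thread that restarts after every $\tau$ slots obtains a chunk in expected time $\mathbb E\min(X,\tau)/\mathbb P(X\le\tau)$ [11]. Let $\ell$ be the minimum of this ratio over $1\le\tau\le\infty$. Then $\ell<\infty$ and $\ell\le\mathbb EX$.

**Definition 3.2.** *Dispersion:* We fix a number $\gamma\in(0,1/2]$ such that
$$\mathbb P\big(X\ge(1+\gamma)\ell\big)\ge\gamma .$$

Every non-constant $X$ admits such a $\gamma$. For a constant plus an exponential variable whose mean is at least that constant, $\gamma=1/5$ works once the slots are short enough.

Throughout, $K$ denotes an absolute constant that may change from line to line, and $O(\cdot)$ hides absolute constants.

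### B. Thread Allocation Schemes

The *greedy* scheme of [1] gives all threads to the oldest request, and its *sharing* scheme gives $k$ threads to each request. Neither has a bounded ratio, even for $k=1$.

To see this, let $n=L$, and let $X$ be a constant $\Delta\ge1$ plus a geometric variable of mean $\Delta\sqrt L$.

**Case 1)** For a single request, sharing takes $\Delta(1+\sqrt L)$ slots on average, while greedy takes at most $3\Delta$.

**Case 2)** For $L$ simultaneous requests, sharing still has mean delay $\Delta(1+\sqrt L)$, while greedy has mean delay at least $\Delta L/2$.

Our *ladder scheme* moves among levels $j=0,1,\dots$. At level $j$ it keeps $O(M_j)$ requests in service on average, where $M_j$ doubles from one level to the next. Higher levels allow each request more time and achieve a higher throughput. The scheme is specified in Sections VI and VII.

## IV. ANALYSIS OF A SINGLE REQUEST

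**Definition 4.1.** *Plan:* A plan is a scheme for one request in isolation. Its *steps* are the slots in which it uses a thread. Let $T$ be the number of steps, and let the *work* $W$ be the number of thread-slots used, divided by $L$. For $\theta>0$ and $x\ge2$, put
$$c(\theta)=\min_{\text{plans}}\mathbb E[W+\theta T],\qquad \Psi(x)=\inf_{\theta>0}\frac{1+\theta x-\frac1{kx}}{c(\theta)}. \tag{1}$$

The function $\Psi$ is concave, being an infimum of concave functions. Since $c(\theta)\ge\theta$, we have $\Psi(x)\le x$. Comparing numerators gives
$$\Big(1+\frac1{2kx}\Big)\Psi(x)\le\Psi(2x)\le2\Psi(x). \tag{2}$$
For every plan, $\Psi(x)\ge\min\{1/(2\mathbb EW),\,x/\mathbb ET\}$ and $W\le T\min\{1,n/L\}$. Any scheme $\pi$ induces a plan for each of its requests, by simulating the other requests. Hence
$$x/\Psi(x)\le\big(1+2x\min\{1,n/L\}\big)D_\pi. \tag{3}$$

Computing $c(\theta)$ is a Markov decision problem whose state records the finished chunks and the ages. It has countably many states, finitely many actions and positive costs. For such problems the optimal cost $v(S)$ from state $S$ satisfies Bellman's equation, and some stationary deterministic plan is optimal from every state [15]. We call such a plan $\theta$-*optimal*. Since progress can be ignored, $v(S)\le c(\theta)$.

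**Lemma 4.2.** For each $x\ge8$ there are $\theta>0$, a random mixture of two $\theta$-optimal plans, and $\varepsilon\in[\frac1{2kx},\frac12]$ with the following property. With $c=c(\theta)$, $w=\mathbb EW$, $\bar T=\mathbb ET$ and $\lambda=\Psi(x)$,
$$\lambda w\le1-\varepsilon,\qquad \lambda c\le\tfrac32,\qquad \lambda\bar T\le3x,\qquad \theta\bar T\le4\varepsilon c .$$

*Proof.* The function $c$ is concave, and each of its one-sided derivatives at $\theta$ equals $\mathbb ET$ for some $\theta$-optimal plan. Indeed, let $\theta'\to\theta$ from that side and take a pointwise limit of $\theta'$-optimal plans along a subsequence. By Fatou's lemma neither $\mathbb EW$ nor $\mathbb ET$ increases in the limit, from any state. The limit is therefore $\theta$-optimal, and both expectations converge.

Let $\theta$ be the least number $\theta\ge\theta_0:=1/(4kx^2)$ with $c'_+(\theta)\le2x\,c(\theta)$. Since $\theta c'_+(\theta)\le c(\theta)$, we have $\theta\le1/(2x)$. Put $\varepsilon=\theta x/2+1/(2kx)$. By (1), $\lambda c\le1+\theta x-1/(kx)\le3/2$.

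If $\theta=\theta_0$, choose a plan with $\bar T\le2xc$. Then $\lambda w\le\lambda c\le1-3/(4kx)\le1-\varepsilon$.

If $\theta>\theta_0$, then $c'_-(\theta)\ge2xc$, so a mixture has $\bar T=2xc$. Then $w=(1-2\theta x)c$ and
$$\lambda w\le\Big(1+\theta x-\frac1{kx}\Big)(1-2\theta x)\le1-\varepsilon.$$
In both cases the last two claims follow from $\bar T\le2xc$. ∎

We will use Kac's moment bound. Suppose a sum $Y$ has nonnegative terms, each known at the start of its step, and the expected remainder of the sum is always at most $a$. Then
$$\mathbb EY^p\le p!\,a^p. \tag{4}$$
This follows by induction from $(\sum_r y_r)^p\le p\sum_r y_r(\sum_{r'\ge r}y_{r'})^{p-1}$. It applies with $a=c$ to the remaining cost of an optimal plan from any state.

The next lemma shows that the work fluctuates much less than (4) suggests.

**Lemma 4.3.** For the plan of Lemma 4.2 and $0\le\alpha\le1/(Kc)$,
$$\mathbb Ee^{\alpha(W-w)}\le\exp\big(K\alpha^2c^2(1/k+\varepsilon)\big).$$

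*Proof.* We first show that if $r$ more chunks are needed in state $S$, then
$$v(S)\le10rc/k+2\theta\bar T. \tag{5}$$
Choose $a=\min\{n-k+r,\lceil4rn/k\rceil\}$ missing chunks. Run the plan from the start, with the $n$ chunks randomly permuted. Perform the attempts on the chosen chunks and simulate the others. The expected cost is at most $(a/n)w+\theta\bar T\le5rc/k+\theta\bar T$.

The number of chosen chunks among the first $k$ to finish is hypergeometric. It is at least $r$ surely if $a=n-k+r$. Otherwise its mean is at least $4r$ and its variance is at most its mean, so by Chebyshev's inequality it is at least $r$ with probability above $1/2$. Repeating until success proves (5).

Now consider a relaxed problem in which one may stop at any time and pay $p=10c/k$ for each chunk still needed. Let $V$ be its optimal cost. By (5), $0\le v-V\le2\theta\bar T$. Finishing one more chunk lowers $V$ by an amount in $[0,p]$, because each of the two states can imitate the other, with at most one extra payment.

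Follow our plan. If a step costs $y$ and leads from $S$ to $S'$, call $y+\mathbb E[V(S')\mid\text{past}]-V(S)\ge0$ its *slack*. Telescoping gives
$$W+\theta T=V(S_0)+Z+\Gamma,$$
where $S_0$ is the initial state, $Z$ is the total slack and $\Gamma$ is a sum of martingale differences. As $V$ is bounded and $\bar T<\infty$, we have $\mathbb E\Gamma=0$. So
$$W-w=\Gamma+(Z-\mathbb EZ)-\theta(T-\bar T).$$
We bound the three terms separately.

Reveal the outcomes in each step one at a time. An outcome $\xi\in\{0,1\}$ with success probability $h$ adds $-J(\xi-h)$ to $\Gamma$. Here $J\in[0,p]$ is known beforehand, and $J=0$ after $k$ successes. For $z=\alpha J\le1/2$ we have $e^{-z-z^2}\le1-z$, and hence
$$\mathbb E e^{-z(\xi-h)-z^2\xi}\le e^{zh}(1-hz)\le1.$$
Since $\sum z^2\xi\le k\alpha^2p^2$, it follows that $\mathbb Ee^{\alpha\Gamma}\le\exp(100\alpha^2c^2/k)$.

The expected remaining slack from $S$ is $v(S)-V(S)\le2\theta\bar T$. By (4), $\mathbb Ee^{\alpha(Z-\mathbb EZ)}\le\exp(8\alpha^2\theta^2\bar T^2)$.

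Finally, $\mathbb E(\theta T)^2\le2c\theta\bar T$, because the expected remainder of $\theta T$ is at most $c$. Using $e^{-y}\le1-y+y^2/2$ gives $\mathbb Ee^{-\alpha\theta(T-\bar T)}\le\exp(\alpha^2c\theta\bar T)$.

Hölder's inequality and $\theta\bar T\le\min\{c,4\varepsilon c\}$ finish the proof. ∎

## V. ANALYSIS OF ARBITRARY SCHEMES

Without the term $1/(kx)$ in (1), the following theorem would be a simple accounting of thread time. That term supplies the slack that our scheme needs.

**Theorem 5.1.** Let $C=2^{15}\gamma^{-8}$. For any scheme, any arrival sequence and any integers $s<t$,
$$A(s,t]\le(t-s)\Psi(x)+4m(t)\quad\text{whenever}\quad x\ge\max\Big\{8\gamma^{-4},\ \frac{C}{t-s}\sum_{s<u\le t}m(u)\Big\}.$$

*Proof.* Fix $\theta>0$ and $x\ge8\gamma^{-4}$, and write $c=c(\theta)$. For a window $(s,t]$ put $d=t-s$, $A=A(s,t]$ and $\Sigma=\sum_{s<u\le t}m(u)$.

Call the $A$ requests that arrive in the window *tagged*. For a tagged request $i$, let $W_i$ be the work it receives in the window, and let $T_i$ be the number of slots of the window in which it is present. Then $\sum_iW_i\le d$.

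One plan for request $i$ is to imitate the scheme up to slot $t$ and then, if necessary, start an optimal plan. This plan costs at least $c$. Summing over $i$ gives
$$cA\le d+\theta\Sigma+c\,m(t). \tag{6}$$

Put
$$\eta=\frac8{\gamma^2kx}\le\frac{\gamma^2}k,\qquad A_0=\frac{\gamma^4}{24k\eta^2}=\frac{\gamma^8kx^2}{1536},\qquad d_0=\max\{1,\lfloor cA_0/2\rfloor\}.$$
We claim that every window with $d\le d_0$ satisfies
$$cA\le d\Big(1-\frac2{kx}\Big)+12\theta\Sigma+4c\,m(t). \tag{7}$$
If $d=1$, this holds because $A\le m(t)$. If $cA\ge2d$, it follows from (6). So we may assume $A\le A_0$.

*Step 1: a slightly slower system.* Let $B=\lceil(1+\gamma)\ell\rceil$, so that $\mathbb P(X\ge B)\ge\gamma$. Reveal the outcomes of each slot one at a time. A *trial* is a thread-slot in the window that is given to a tagged request which, when its turn comes, has fewer than $k$ chunks.

Define a new law $\mathbb Q$. Each attempt of a tagged request is secretly *marked* with probability $\eta$. In its trials, a marked attempt follows the law of $X$ conditioned on $X\ge B$.

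Consider a trial at age $a$, with true success probability $h=\mathbb P(X=a+1\mid X>a)$. If $a+1\ge B$, this probability is unchanged. Otherwise, given the observed history, it becomes $h(1-q)$, where
$$q=\frac{\eta}{\eta+(1-\eta)\mathbb P(X>a)}\in[\eta,\eta/\gamma],\qquad 1-h\ge\gamma .$$
Call an attempt *early* if it succeeds in a trial with duration below $B$. Early attempts are unmarked. Every other attempt has conditional probability between $\eta$ and $\eta/\gamma$ of being marked.

We *switch off* the modification after the first trial at which the likelihood ratio of the observed history reaches 2. All later outcomes, and all outcomes that are not trials, use the true probabilities $h$. One trial multiplies the ratio by at most $1+\eta/\gamma^2\le2$. Thus $d\mathbb Q/d\mathbb P\le4$ on observed histories.

A modified trial adds at most $hq^2/(1-h)\le h\eta^2/\gamma^3$ to the relative entropy. It succeeds with probability at least $h/2$, and at most $kA$ trials succeed. Hence
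$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le2kA\eta^2/\gamma^3\le\gamma/12.$$
The function $y\ln y-y+1$ is nonnegative, and it is at least $y/6$ for $y\ge2$. So the event $G$ that there is no switch-off has $\mathbb Q(G)\ge1-\gamma/2$.

*Step 2: a real plan that imitates the slower system.* A plan for one real request can run a private copy of the $\mathbb Q$-system, including the marks, with the real request in the role of $i$. It acts as follows.

- It performs the unmarked attempts of $i$ and only simulates the marked ones.
- When a marked attempt succeeds in a trial before the switch-off, it fetches that chunk with one thread and the best timeout. This takes $\ell$ thread-slots and $\ell$ steps on average.
- At a switch-off, it replays each open marked attempt with a real one, on the same timetable, up to and including the current slot. A replay either reaches the required age or delivers the chunk sooner, in which case that chunk is simulated from then on. All later attempts on missing chunks are performed.
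- If $i$ is unfinished after slot $t$, it starts an optimal plan.

A replay uses no more thread-slots than were simulated for that attempt, and all replays together take at most $T_i$ steps. A marked attempt that leads to a fetch has saved at least $B\ge(1+\gamma)\ell$ thread-slots. So on $G$ the plan saves, after paying for the fetches, at least a fraction $\gamma/2$ of the work $W_i'$ assigned to marked attempts.

The expected number of fetches is at most $(k\eta/\gamma)\,\mathbb Q(T_i\ge B)$. They therefore add at most $\mathbb E_{\mathbb Q}T_i$ steps on average. Since the plan costs at least $c$,
$$c\le\mathbb E_{\mathbb Q}\Big[W_i-\tfrac\gamma2W_i'\mathbf 1_G+3\theta T_i+c\,\mathbf 1\{i\text{ unfinished}\}\Big]. \tag{8}$$

*Step 3: the saving.* Let $H\le d$ be the work spent on early attempts. The success probabilities under $\mathbb Q$ never exceed the true ones. So, given the past, each trial belongs to an early attempt with probability at most $1-\gamma$. This gives $\mathbb E_{\mathbb Q}H\le(1-\gamma)d$, and hence
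$$\mathbb E_{\mathbb Q}[(d-H)\mathbf 1_G]\ge\gamma d/2.$$
On $G$, the conditional expectation of $\sum_iW_i'$ given the observed history is at least $\eta(\sum_iW_i-H)$. Therefore
$$\mathbb E_{\mathbb Q}\sum_i\big(W_i-\tfrac\gamma2W_i'\mathbf 1_G\big)\le d-\frac{\gamma\eta}2\,\mathbb E_{\mathbb Q}[(d-H)\mathbf 1_G]\le d\Big(1-\frac2{kx}\Big).$$
Sum (8) over $i$, and apply $d\mathbb Q/d\mathbb P\le4$ to its last two terms. This proves (7).

*Step 4: long windows.* Cut an arbitrary window along a grid of spacing $d_0$ with a uniformly random offset. Sum (7) over the pieces and average over the offset. Since $d_0\ge cA_0/4$,
$$cA\le d\Big(1-\frac2{kx}\Big)+\Big(12\theta+\frac{16}{A_0}\Big)\Sigma+4c\,m(t).$$
If $\Sigma\le dx/C$, the right side is at most $d(1+\theta x-\frac1{kx})+4c\,m(t)$. Divide by $c$ and take the infimum over $\theta$. ∎

## VI. ANALYSIS OF A FIXED RATE

We use two large absolute constants: an integer $\kappa$, and $K_0$, which is chosen after $\kappa$. Put
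$$M_0=K_0(\gamma^{-4}+\ln k),\qquad M_j=2^jM_0,\qquad \lambda_j=\Psi(M_j)\ \ (j\ge1),\qquad\lambda_0=\lambda_1/2 .$$
Level $j\ge1$ uses the plan and the number $\varepsilon_j$ that Lemma 4.2 gives for $x=M_j$. Level 0 uses the plan of level 1, with $\varepsilon_0=1/2$. Define
$$b_j=\frac{M_j}{\lambda_j},\qquad\Lambda_j=\frac{\lambda_j}{1-\varepsilon_j},\qquad\nu_j=\frac1{4kb_j}.$$
By (2) and $\Psi(x)\le x$, we have $1\le b_j\le b_{j+1}\le2b_j$.

In this section we drop the index $j$. At every level, the bound of Lemma 4.3 holds, and
$$\Lambda w\le1,\quad \Lambda c\le3,\quad \bar T\le3b,\quad \frac1{2kM}\le\varepsilon\le\frac12,\quad \lambda+\nu+\frac{\lambda\varepsilon}2\le\Lambda\le2\lambda. \tag{9}$$

A plan asks for a varying number of threads, and we must pack many copies of it with almost no idle time. We do this in *blocks*.

**Tickets.** A full block lasts $\lceil8\kappa b/\varepsilon\rceil$ slots, but a block may be cut short. Number its slots from 0. Ticket $i=1,2,\dots$ is issued in slot $\lfloor(i-1)/\Lambda\rfloor$. It is *open* unless that slot is among the last $\lceil\kappa b\rceil$ slots of a full block.

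An open ticket admits the first request in a first-in-first-out waiting room, if there is one. Every other ticket gets a simulated request. Each ticket runs an independent copy of the plan from the start. When the block ends, its unfinished real requests return to the back of the waiting room.

**Nominal timetable.** Let $\phi=4\max\{1,M/L\}$. Ticket $i$ starts at an independent nominal time $r_i$, uniform on $[(i-1)/\Lambda,i/\Lambda)$. Its steps occupy consecutive intervals. A step with $u$ threads occupies an interval of length $uM/L+2\phi$. Its $u$ thread-slots are placed $M/L$ apart, beginning at the left end.

**Execution.** Frame $f\ge1$ is the nominal interval $[(f-1)\phi,f\phi)$. Let $u_f$ be the number of thread-slots placed in it, and put
$$y_f=u_f/L+(1-\Lambda w)\phi,\qquad \rho_1=\phi,\qquad \rho_{f+1}=\max\big\{(f+1)\phi,\ \rho_f+\max\{1,y_f\}\big\}.$$
The thread-slots of frame $f$ are executed in slots $\lfloor\rho_f+q/L\rfloor$, for $q=0,\dots,u_f-1$.

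This uses at most $L$ threads per slot. It is also causal. If a step has a thread-slot in frame $f$, then the thread-slots of the preceding step lie in frames up to $f-2$. These are executed before slot $\lfloor\rho_f\rfloor$, and the ticket has been issued by that slot. Pausing allows the thread-slots of one step to fall in different slots.

**Lemma 6.1.** Suppose a block has run for $d$ slots. Let $R$ be the number of unfinished tickets and $\hat R=(R-\kappa M)^+$. For suitable $\kappa$ and $K_0$,
$$\mathbb E\hat R\le\nu d/8,\qquad \mathbb E\hat R^3=O(M^2\nu d),\qquad\mathbb ER=O(M).$$
A ticket issued before the last $\lceil\kappa b\rceil$ of these $d$ slots is unfinished with probability at most $1/2$.

*Proof.* In this proof the constants do not depend on $\kappa$. The number of tickets issued is $g=\lceil\Lambda d\rceil$. If $d<b$, then $g\le\kappa M$ and there is nothing to prove. Otherwise (9) gives
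$$M\le g\le16kM\nu d,\qquad g\varepsilon=O(\kappa M),\qquad g/k=O(\kappa M^2). \tag{10}$$
Since $w\ge1/L$, we have $\Lambda\le L$ and so $\phi\le4b$. Since $T\le LW$, the nominal duration $U=MW+2\phi T$ of a ticket is at most $9MW+8T$. Thus $\mathbb EU\le33b$.

We bound three random quantities.

*Tickets in progress.* For $0\le l\le g$, let $I_l$ count the tickets $i\le l$ with $r_i+U_i>l/\Lambda$. Let $F_l$ be their work placed at nominal times at least $l/\Lambda$.

The variable $I_l$ is a sum of independent indicators with mean at most $\Lambda\mathbb EU=O(M)$. For each ticket, apply (4) from its first step whose interval ends after $l/\Lambda$. This gives $\mathbb Ee^{F_l/(2c)}\le e^{\mathbb EI_l}$. So $I^*=\max_l(I_l+\Lambda F_l)$ satisfies
$$\mathbb P(I^*>KM+y)\le2(g+1)e^{-y/K}. \tag{11}$$

*Short frames.* Call frame $f$ short if $y_f<1$. Suppose the frame starts after time $Kb$. The starting times have constant intensity $\Lambda$, and $\mathbb EW^2\le2c^2$ by (4). For large $K$, the Cauchy–Schwarz and Markov inequalities give
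$$\mathbb Eu_f/L\ge\Lambda\phi\,\mathbb E[W\mathbf 1\{U\le Kb\}]\ge\Lambda\phi w-\phi/4 .$$
Hence $\mathbb Ey_f\ge3\phi/4$, while $1\le\phi/4$.

The tickets contribute independently to $u_f/L$. Each contributes at most $2\phi/M$, and the total mean is at most $\phi$. The Chernoff bound shows that the frame is short with probability at most $e^{-M/16}$.

Therefore the number of short frames ending by time $d$ is at most $O(b)+G^*$, where $G^*$ counts those that start after time $Kb$, and
$$\mathbb E(\Lambda G^*)^p\le g^pe^{-M/16}\qquad(p\ge1). \tag{12}$$

*Fluctuation of the work.* Let $S^*=\Lambda\max_{l\le l'\le g}\sum_{l<i\le l'}(W_i-w)$. This is the maximum of a centered random walk reflected at zero. The reflected walk is a submartingale, and by time reversal its final value is distributed as the maximum of the unreflected walk. Doob's inequalities and Lemma 4.3 give, for $0\le a\le1/K$,
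$$\mathbb P(S^*>y)\le4\exp\big(-ay+Ka^2(g/k+g\varepsilon)\big).$$
Optimize over $a$ and use (10). This gives $\mathbb ES^*=O(\sqrt\kappa M)$ and
$$\mathbb P(S^*>y)\le4e^{-ky^2/(Kg)}+8e^{-y/K}\qquad(y\ge\kappa M/2). \tag{13}$$

*Combining the bounds.* The *lag* of frame $f$ is
$$\rho_f+\max\{1,y_f\}-f\phi=\phi+\max_{e\le f}\sum_{e\le e'\le f}\big(\max\{1,y_{e'}\}-\phi\big).$$
Let $\Xi$ be the largest lag among frames with $f\phi\le d$, or 0 if there are none. The work placed in a nominal interval $[s,s')$ is at most $F_l+\sum_{l<i\le l'}W_i$, where $l=\lfloor\Lambda s\rfloor$ and $l'=\lceil\Lambda s'\rceil$. Consequently
$$\Lambda\Xi\le O(M)+I^*+\Lambda G^*+S^* .$$
Ticket $i$ is finished if $r_i+U_i\le d-\Xi-\phi$. Hence
$$R\le\Lambda(\Xi+\phi)+2+I^*\le O(M)+2I^*+\Lambda G^*+S^*.$$
For large $\kappa$ it follows that
$$\hat R\le2(I^*-KM)^++\Lambda G^*+(S^*-\kappa M/2)^+.$$

The Gaussian term of (13) contributes $O(g/(k\kappa M))=O(\nu d/\kappa)$ to the first moment. It contributes $O((g/k)^{3/2})=O(\sqrt\kappa M^2\nu d)$ to the third moment.

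By (11)–(13), all other contributions to either moment are $O(g^3e^{-M/K})$. We have $g=O(\kappa kM^2)$ and $M\ge K_0(1+\ln k)$. So for large $K_0$ these contributions are below $1/(64k)\le\nu d/16$.

This proves the bounds on $\hat R$. The bound on $\mathbb ER$ follows because $\nu d=O(\kappa M)$. Finally, $\mathbb E[U_i+\Xi+\phi+1/\Lambda]=O(\sqrt\kappa\,b)$, so Markov's inequality gives the last claim for large $\kappa$. ∎

## VII. ANALYSIS OF ARBITRARY ARRIVALS

For $i\ge1$ put $\delta_i=\lambda_i-\lambda_{i-1}>0$ and $\tau_i=\lceil M_i/\delta_i\rceil$. Thus $\tau_i$ is the time that level $i$ needs to gain $M_i$ requests on level $i-1$. By concavity and (2), $\delta_{i+1}\le2\delta_i$, so $\tau_i$ is nondecreasing. Also $\delta_i\le M_i$, $M_i\le\delta_i\tau_i\le2M_i$, $\tau_i\ge b_0$ and $\tau_1=\lceil2b_0\rceil$.

**The ladder scheme.** Let $\Theta=68\kappa$. At the end of slot $t$ the scheme holds a *virtual backlog* $z(t)$ and a level $j(t)$, which is used in slot $t+1$. Both are 0 for $t\le0$. With $j=j(t-1)$, it computes
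$$z(t)=\big(z(t-1)+A(t-1,t]-\lambda_j\big)^+$$
and applies the first rule that fits.

1. *Descend.* If $z(t)=0$ and $j\ge1$, set $j(t)=j-1$ and reset $z(t)$ to $17\kappa M_j$.
2. *Climb.* If $z\ge\Theta M_i$ throughout $[t-\tau_i,t]$ for some $i>j$, set $j(t)$ to the largest such $i$.
3. Otherwise set $j(t)=j$.

Arrivals join the waiting room. The scheme runs blocks of the current level back to back, and it cuts the current block whenever the level changes.

The levels depend only on the arrivals, so the block boundaries are not random. A *stay* is a maximal interval of constant level. A *round* begins at time 0 or at a descent and lasts until the next descent. Within a round the level does not decrease. At its first time $t_0$ we have $z(t_0)<\Theta M_{j(t_0)}$.

Fix any scheme $\pi$ with $D_\pi<\infty$, and let $m$ refer to $\pi$. Define
$$\mu(t)=12C\,m(t)+A(t-\tau_1,t],\qquad\|\mu\|=\sum_t\mu(t)=N(12C\,D_\pi+\tau_1). \tag{14}$$
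For integers $a,i\ge1$, let $\mathcal E_i(a)$ be the set of times $t$ with $\sum_{t-a\tau_i<u\le t}\mu(u)>M_i\tau_i$. The cost of level $i$ will be charged to these times.

**Lemma 7.1.** For $i\ge1$ and $s\le t$,
$$A(s,t]\le\Big(\lambda_{i-1}-\frac{\delta_i}2\Big)(t-s)+\mu(t)+\frac1{\tau_i}\sum_{s<u\le t}\mu(u). \tag{15}$$
Moreover,
$$\sum_{i\ge1}M_i\,|\mathcal E_i(a)|\le4a\|\mu\|. \tag{16}$$

*Proof.* For $i=1$, the first term on the right of (15) is nonnegative. Each arrival in $(s,t]$ is counted either in $\mu(t)$ or in $\tau_1$ terms of the sum.

For $i\ge2$, concavity gives, for all $x\ge0$,
$$\Psi(\max\{x,M_{i-2}\})\le\lambda_{i-1}-\delta_i/2+6\delta_ix/M_i .$$
This is checked separately for $x\le M_{i-2}$, for $M_{i-2}\le x\le M_i$ and for $x\ge M_i$. Take $x$ to be $C$ times the average of $m$ over $(s,t]$, and apply Theorem 5.1.

For (16), go through the indices $i$ in decreasing order. Greedily select windows $(t-a\tau_i,t]$ with $t\in\mathcal E_i(a)$ that are disjoint from all windows selected so far. The window of any $t\in\mathcal E_i(a)$ then meets a selected window of some index $l\ge i$. That selected window accounts for at most $2a\tau_l$ times $t$ at each index $i\le l$. It thus accounts for at most $4aM_l\tau_l$ of the sum, and it carries $\mu$-mass above $M_l\tau_l$. ∎

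**Lemma 7.2.** The levels satisfy
$$\sum_{t:\,j(t)\ge1}M_{j(t)}+\sum_{\text{stays at levels }j\ge1}M_j\tau_j=O(\|\mu\|). \tag{17}$$
Moreover, $z(t)\le KM_{j(t)}+y(t)$ for some $y\ge0$ with $\sum_ty(t)=O(\|\mu\|)$.

*Proof.* Let $a_1=2\Theta+1$. We first show that
$$z(t)\le(\Theta/2+4)M_i+\mu(t)\qquad\text{if } i>j(t)\text{ and }t\notin\mathcal E_i(a_1). \tag{18}$$
Let $s\le t$ be the last time in the round with $z(s)<\Theta M_{i-1}$. For each $1\le l<i$, the level is at least $l$ from time $s+1+\tau_l$ up to $t$. So the virtual service in $(s,t]$ falls short of rate $\lambda_{i-1}$ by at most $\sum_{l<i}\delta_l(\tau_l+1)\le3M_i$ in total.

By (15), every $s'\in[s,t]$ with $t-s'\le a_1\tau_i$ satisfies
$$z(t)\le z(s')-\delta_i(t-s')/2+4M_i+\mu(t).$$
If $t-s\le a_1\tau_i$, take $s'=s$. Otherwise, since level $i$ was not reached, some $s'\in[t-a_1\tau_i,\,t-2\Theta\tau_i]$ has $z(s')<\Theta M_i\le\delta_i(t-s')/2$. In both cases (18) follows.

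*A climb to level $i$ at time $t$ implies $t\in\mathcal E_i(4\Theta)$.* Otherwise some $u\in[t-\tau_i,t-1]$ has $\mu(u)\le M_i$ and $u\notin\mathcal E_i(a_1)$. It lies in the same round, so (18) gives $z(u)<\Theta M_i$. This contradicts the climbing rule.

*If the level is $j\ge1$ throughout $[t-(\Theta+14)\tau_j,\,t]$, then $t\in\mathcal E_j(4\Theta)\cup\mathcal E_{j+1}(4\Theta)$.* Suppose not. Choose $s$ among the first $\tau_j$ times of this interval and $u$ among the last $\tau_j$, with $\mu(s),\mu(u)\le M_j$. By (18) with $i=j+1$, we have $z(s)\le(\Theta+9)M_j$. There is no descent in $(s,u]$, so (15) gives
$$z(u)\le(\Theta+11)M_j-\delta_j(u-s)<0,$$
which is impossible.

Two climbs to level $i$ are more than $\tau_i$ apart. A climb at time $t$ puts $[t,t+\tau_i)$ inside $\mathcal E_i(4\Theta+1)$. By (16), the sum of $M_i\tau_i$ over all climbs is $O(\|\mu\|)$.

Charge each stay at a level $j\ge1$ to the latest climb from a level at most $j$ to a level at least $j$. A climb to $i$ is charged at most once for each $j\le i$. This bounds the second sum in (17).

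The first $(\Theta+14)\tau_j$ times of each stay are covered by that bound, and the remaining times are covered by (16). This bounds the first sum.

For the last claim, apply (18) with the least $i>j(t)$ such that $t\notin\mathcal E_i(a_1)$. Then $M_{i-1}\le M_{j(t)}+\sum_lM_l\mathbf 1\{t\in\mathcal E_l(a_1)\}$, and (16) completes the proof. ∎

We now pass to the real system. Let $Q(t)$ be the size of the waiting room at the end of slot $t$, after any returns. Call a block of level $j$ *crowded* if it admits more than $\kappa M_j$ real requests. Given the arrival sequence and the history before a block, its admissions are determined.

**Lemma 7.3.** We have $Q(t)\le z(t)+KM_{j(t)}+Y(t)$, where $Y\ge0$ and
$$\mathbb E\sum_tY(t)\le K\,\mathbb E\sum_{\text{crowded blocks}}Md .$$
Here $M$ and $d$ denote the level parameter and the length of a block.

*Proof.* Define a process $B$ that starts at 0. In each slot of level $j$ it decreases by $\nu_j$, stopping at 0. When a block of level $j$ ends, it then increases by the *excess* $e$, which is the number of returned requests beyond $\kappa M_j$. We have $e\le\hat R$, and $e=0$ unless the block is crowded.

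We claim that $Q\le z+B$ at the start of each round, and that $Q(t)\le z(t)+B(t)+17\kappa M_{j(t)}$ at all times.

Any $d$ consecutive slots of a block contain at least $\Lambda d-3\kappa M$ open tickets. Subtract a further $\kappa M$ at the end of each block, to pay for returns. By (9), a full block still supplies at least $(\lambda+\nu)d$ tickets. Any part of a block supplies at least $(\lambda+\nu)d-4\kappa M$.

An interval $(s,t]$ within a round consists of full blocks, at most two end pieces, and at most one cut block per level. Let $j$ be the level of slot $t$. Counting also a block that ends at $s$, the total shortfall against the rates $\lambda+\nu$ is at most $17\kappa M_j$.

Take $s$ to be the last slot of the round, up to $t$, in which the admissions left the waiting room empty. If there is no such slot, take $s$ to be the start of the round. Comparing the three recursions from $s$ gives $Q(t)\le z(t)+B(t)+17\kappa M_j$, with $z(t)$ taken before any reset. The reset at a descent restores $Q\le z+B$, so the claim follows by induction on rounds.

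It remains to bound $B$. Put $b(y)=b_j$ for $M_{j-1}<y\le M_j$, and $b(y)=b_0$ for $y\le M_0$. Let $f(y)=4ky\,b(y)$. This function is nondecreasing, and
$$f(y+e)\le4f(y)+4f(e),\qquad f(e)\le4kb_j\,e\,(1+2e/M_j),\qquad y\le M_j+\nu_jf(y).$$

Use the potential $\int_0^Bf$. Let $B'(t)$ be the value of $B$ in slot $t$ just after the decrease. That decrease lowers the potential by at least $\nu f(B'(t))$. At the end of a block the potential rises by at most $4e f(B')+4ef(e)$.

Condition on the history before the block and apply Lemma 6.1. Since $B'$ does not increase within the block and $\mathbb Ee\le\nu d/8$, the first term has mean at most half the sum of $\nu f(B'(t))$ over the block.

For the second term, use $e^2\le Me+e^3/M$. Its mean is $O(kb\cdot M\nu d)=O(Md)$, and it vanishes unless the block is crowded. Hence
$$\mathbb E\sum_t\nu_{j(t-1)} f(B'(t))\le K\,\mathbb E\sum_{\text{crowded blocks}}Md.$$
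Put $Y(t)=\nu_{j(t)}f(B'(t+1))$. Then $B(t)\le B'(t+1)+1\le M_{j(t)}+1+Y(t)$. ∎

**Theorem 7.4.** Consider the slotted model of Section III, with free pausing and restarts and i.i.d. download times of dispersion $\gamma$. There is an absolute constant $K$ such that, for all $n\ge k\ge1$ and $L\ge1$, the on-line ladder scheme satisfies
$$D_{\rm ladder}\le K\Big(\gamma^{-8}+\min\Big\{1,\frac nL\Big\}\ln k\Big)D_\pi .$$
This holds for every finite arrival sequence and every scheme $\pi$ with $L$ threads, even one that knows the arrival sequence in advance.

*Proof.* We show that $ND_{\rm ladder}=O(\|\mu\|)$. All counts may first be taken up to a finite horizon, since the bounds do not depend on it.

*Visits.* Let $N'$ be the expected number of visits to the waiting room, which is $N$ plus the expected number of returns. By Lemma 6.1, a full block of level 0 returns on average at most half of the requests it admits. Any other block, of level $j$, returns $O(M_j)$ requests on average.

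A full block lasts at least $b_0$ slots. Each stay has at most one cut block, and a stay at level 0 that ends is followed by a stay at a higher level. So (17) gives $N'\le N+N'/2+O(\|\mu\|/b_0)$. Since $Nb_0\le\|\mu\|$,
$$b_0N'=O(\|\mu\|). \tag{19}$$

*Time inside blocks.* At a level $j\ge1$, a block holds $O(M_j)$ requests on average at each time. A block of level 0 lasts $O(b_0)$ slots, so each admission at that level costs $O(b_0)$. By (17) and (19), the total is $O(\|\mu\|)$.

*Time in the waiting room.* For a crowded block of level 0, the product $M_0d$ is $O(b_0)$ times its number of admissions. So (17) and (19) show that the sum in Lemma 7.3 is $O(\|\mu\|)$.

By Lemmas 7.2 and 7.3, it only remains to bound the sum of $\min\{Q(t),KM_0\}$ over the times with $j(t)=0$. This quantity counts the requests in the first $KM_0$ places of the waiting room.

The first $d$ slots of a level-0 block contain at least $\lambda_0d$ open tickets, and such a block lasts $O(b_0)$ slots. So each visit spends $O(b_0)$ slots of level 0 in those places. By (19), this contributes $O(\|\mu\|)$.

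The arrival slots add $N\le\|\mu\|$. By (14), we conclude that $D_{\rm ladder}=O(\gamma^{-8}D_\pi+b_0)$. Finally, $b_0=M_1/\Psi(M_1)$, so (3) gives
$$b_0=O\big(1+(\gamma^{-4}+\ln k)\min\{1,n/L\}\big)D_\pi .\qquad∎$$

**Corollary 7.5.** Suppose also that $X$ is NBU, that is, $\mathbb P(X>a+e\mid X>a)\le\mathbb P(X>e)$ for all $a,e\ge0$. Then the bound of Theorem 7.4 is achieved by an on-line scheme that pauses downloads but never restarts one.

*Proof.* When the ladder scheme asks for a new attempt on a missing chunk, continue the existing attempt instead. Its remaining duration $X_{\rm res}$ can be coupled with a copy $X'$ of $X$ so that $X_{\rm res}\le X'$.

Report no completion while the real attempt is unfinished. When it finishes, draw $X'$ from its conditional law given $X_{\rm res}$. Report completion once the requested attempt has been allotted $X'$ thread-slots. Attempts on chunks already held are simulated.

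Given the past, each reported duration has the law of $X$. The ladder scheme therefore runs with its usual law, and real requests finish no later than reported. ∎

## VIII. CONCLUSION

The optimality of the greedy scheme in [1] depends on exponential downloads and high redundancy. The existence of one good scheme for all arrival sequences does not. In a slotted model with free pausing and restarts, every fixed non-constant distribution admits an on-line scheme within a factor $O(1+\log k)$ of optimal, for every code and every number of threads. Random download times force a relative throughput loss of order $1/(kx)$ on any scheme that holds about $x$ requests, and an on-line scheme can keep its own losses within the resulting slack.

Our constants are large, and the plans come from a decision problem that we do not claim to solve efficiently. We do not know whether the factor $\log k$ or the dependence on $\gamma$ is necessary. Files with different codes, and general distributions without restarts, also remain open.

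## REFERENCES

[1] S. Chen, Y. Sun, U. C. Kozat, L. Huang, P. Sinha, G. Liang, X. Liu, and N. B. Shroff, "When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds," *IEEE INFOCOM*, 2014. arXiv:1404.6687.

[2] G. Liang and U. C. Kozat, "FAST CLOUD: Pushing the envelope on delay performance of cloud storage with coding," *IEEE/ACM Trans. Networking*, 2014. arXiv:1301.1294.

[3] G. Liang and U. C. Kozat, "TOFEC: Achieving optimal throughput-delay trade-off of cloud storage using erasure codes," arXiv:1307.8083.

[4] Y. Sun, Z. Zheng, C. E. Koksal, K.-H. Kim, and N. B. Shroff, "Provably delay efficient data retrieving in storage clouds," *IEEE INFOCOM*, 2015. arXiv:1501.01661.

[5] Y. Sun, C. E. Koksal, and N. B. Shroff, "On delay-optimal scheduling in queueing systems with replications," arXiv:1603.07322.

[6] N. B. Shah, K. Lee, and K. Ramchandran, "When do redundant requests reduce latency?" arXiv:1311.2851.

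[7] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," arXiv:1508.03599.

[8] D. Wang, G. Joshi, and G. Wornell, "Efficient task replication for fast response times in parallel computation," arXiv:1404.1328.

[9] M. Zubeldia, "Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns," arXiv:1910.09602.

[10] H. Xu, G. de Veciana, W. C. Lau, and K. Zhou, "Online job scheduling with redundancy and opportunistic checkpointing: A speedup-function-based analysis," arXiv:1707.01655.

[11] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, vol. 47, 1993.

[12] N. Bansal, H.-L. Chan, and K. Pruhs, "Speed scaling with an arbitrary power function," *ACM-SIAM SODA*, 2009.

[13] F. T. Leighton, B. M. Maggs, and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

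[14] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[15] R. E. Strauch, "Negative dynamic programming," *Annals of Mathematical Statistics*, vol. 37, 1966.
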